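# The *p*-Mean Densest Subgraph Problem Parallelizes Only at Positive Integer Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-mean densest subgraph problem of Veldt, Benson and Kleinberg asks for a subgraph whose degrees have the largest power mean with exponent $p$. For every $p\ge1$ it reduces to submodular minimization. We ask for which $p$ it can be solved exactly in polylogarithmic parallel time, and we find that the answer depends on the arithmetic of $p$. When $p$ is a positive integer, the problem reduces to bipartite matching and has fast parallel algorithms. When $p>1$ is not an integer, the optimal subgraph of a simple unweighted graph can evaluate an arbitrary Boolean circuit. We prove this by two reductions. One is uniform and has quasi-polynomial size, and the other is nonuniform and has polynomial size. Unless all of P can be parallelized, the exponents in $[-\infty,\infty]$ that admit fast parallel algorithms are exactly $1,2,3,\dots$ and $\infty$.

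## 1 Introduction

Dense subgraphs are often sought in very large graphs, so it matters which notions of density can be optimized in parallel. The two classical notions differ in this respect. A subgraph of maximum *average* degree can be found from minimum cuts with small integer capacities [16], and hence by a fast randomized parallel algorithm [20]. Maximizing the *minimum* degree takes only linear sequential time, but it is P-hard [1].

Veldt, Benson and Kleinberg [27] placed both problems in one family. Their $p$-mean densest subgraph problem ($p$-DSG) maximizes the power mean of the induced degrees. This is the average degree when $p=1$ and the minimum degree when $p=-\infty$. They showed that submodular minimization solves every case $p\ge1$, and found in experiments that fractional exponents such as $1.05$ and $1.5$ produce useful subgraphs. Later algorithms [11, 12, 14, 19] also treat $p>1$ as a single regime.

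We ask where in this family the boundary between parallel and sequential lies. There are reasons to expect every $p\ge1$ to be on the parallel side. The objective is supermodular, it can be expressed with minimum cuts, and the input contains no weights. The P-hardness proof for maximum flow [17], in contrast, needs exponentially large capacities.

This expectation fails at every non-integer exponent. The problem parallelizes at $p=1$ and at $p=2$, but it is P-hard everywhere between them.

| Exponent | Exact $p$-DSG | Source |
|---|---|---|
| $p=-\infty$ | P-hard | [1] |
| $-\infty<p<1$ | NP-hard | [12] for part of the range; Lemma 9 |
| $p=1,2,3,\dots$ | in RNC and in quasi-NC | classical for $p=1$; Theorem 2 |
| $p>1$, not an integer | **P-hard**, under quasi-polynomial or nonuniform reductions | Theorem 7 |
| $p=\infty$ | trivial | [27] |

The reason is that an unweighted graph can store weights in its degree sequence. Two nearly complete graphs of equal order have objective values whose difference is proportional to an integer combination of the numbers $d^p$. For integer $p$, such a combination is zero or has absolute value at least one. For any other $p$, we show that combinations with small coefficients reach many different orders of magnitude. These can replace the large capacities in a flow network.

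Our contributions are as follows.

- For each non-integer $p>1$, we turn a circuit into a simple unweighted graph whose unique $p$-mean densest subgraph records the value of every gate. This is our main result. It needs no further assumption on $p$, not even computability.
- We supply the necessary weights in two ways. An explicit construction, based on the products of Erdős and Szekeres, gives one graph that works for all $p$ between two consecutive integers. A counting argument gives graphs of polynomial size.
- We give parallel algorithms for positive integer $p$, and combine the results into a classification of all $p\in[-\infty,\infty]$ (Theorem 10).
- We show unconditionally that, for non-integer $p>1$, any integer-valued substitute for $d^p$ that preserves the optimal sets needs values of size $2^{n^{\Omega(1)}}$.

## 2 Technical Preliminaries

Graphs $G=(V,E)$ are simple and unweighted, have at least one edge, and have $n=|V|$ nodes. We write $\mathcal N(v)$ for the neighborhood of $v$ and $d_v$ for its degree. For $v\in S$, let $d_v(S)=|\mathcal N(v)\cap S|$.

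**The objective.** The problem $p$-DSG is to output a nonempty set $S\subseteq V$ maximizing
$$M_p(S)=\Big(\frac1{|S|}\sum_{v\in S}d_v(S)^p\Big)^{1/p}.$$
The cases $p\in\{0,\pm\infty\}$ are defined by limits. The exponent is fixed and is not part of the input, and implied constants may depend on it.

For finite $p$, let $\varphi(x)=x^p/p$, or $\varphi(x)=\ln x$ if $p=0$. Set $\varphi(0)=-\infty$ when $p\le0$. In all cases $\varphi'(x)=x^{p-1}>0$ for $x>0$, and maximizing $M_p$ is equivalent to maximizing
$$f(S)=\frac1{|S|}\sum_{v\in S}\varphi(d_v(S)).$$

**Parallel computation.** The class NC consists of the problems solved by uniform circuits of polynomial size and polylogarithmic depth. RNC is its randomized version and NC/poly its nonuniform version. A function computable in RNC is computable in NC/poly. The class quasi-NC allows uniform circuits of size $2^{\operatorname{polylog}n}$ and polylogarithmic depth, and it coincides with polylogarithmic space [7]. We use these names for search problems as well. Neither quasi-NC nor NC/poly is believed to contain P.

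Evaluating a Boolean circuit is P-complete under logspace reductions [18]. We take a circuit to be a topologically ordered list of gates of fan-in at most two. The inputs are constant gates of fan-in zero.

**Results we use.**

- **(F1)** Computing the value of a minimum $s$-$t$ cut with integer capacities written in unary reduces in NC to bipartite perfect matching [10, 20]. The latter problem is in RNC [20] and in quasi-NC [15].
- **(F2)** Deciding whether a graph has a nonempty subgraph of minimum degree at least three is P-complete [1].
- **(F3)** A nonzero polynomial of degree at most $\ell$ with coefficients in $\{-1,0,1\}$ vanishes at $1$ to order $O(\sqrt\ell)$ [8].

## 3 A Parallel Algorithm for Integer $p$

The algorithm follows Goldberg's approach for $p=1$ [16]. It uses a standard type of cut gadget for truncated linear functions [21].

**Lemma 1.** *Let $\chi(d)=\sum_{j=0}^{n-1}a_j\max(d-j,0)$, where the $a_j$ are nonnegative integers given in unary. The union of all nonempty sets that maximize $\frac1{|S|}\sum_{v\in S}\chi(d_v(S))$ is itself a maximizer. Computing this union reduces in NC to bipartite perfect matching.*

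*Proof.* Fix integers $\alpha\ge0$ and $\beta\ge1$. Take binary variables $x_v$ for $v\in V$ and $y_{v,j}$ for $0\le j<d_v$, and consider
$$\sum_{v,j}\beta a_j\,y_{v,j}\Big[(d_v-j)-\sum_{u\in\mathcal N(v)}(1-x_u)-n(1-x_v)\Big]-\alpha\sum_v x_v. \tag{1}$$
Let $x$ be the indicator of $S$. The bracket equals $d_v(S)-j$ if $v\in S$, and it is negative otherwise. Maximizing over $y$ therefore gives
$$\beta\sum_{v\in S}\chi(d_v(S))-\alpha|S|. \tag{2}$$

Interpret the value $1$ as the source side of a cut. Then (1) is a constant minus the cut function of the network with these arcs:

- $s\to y_{v,j}$, of capacity $\beta a_j(d_v-j)$;
- $y_{v,j}\to x_u$ for each $u\in\mathcal N(v)$, of capacity $\beta a_j$;
- $y_{v,j}\to x_v$, of capacity $n\beta a_j$;
- $x_v\to t$, of capacity $\alpha$.

After merging $x_v$ with $s$, one minimum cut value tells us whether some set containing $v$ has average at least $\alpha/\beta$. Run this test in parallel for all $v$, all $\beta\le n$ and all $\alpha\le n\chi(n)$. This determines, for each $v$, the best average of a set containing $v$. Output the nodes for which this number is largest. They form the union of all optimal sets.

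When $\alpha/\beta$ is the optimal average, the optimal sets are the nonempty maximizers of (2). Source sides of minimum cuts are closed under union, so the output is optimal. ∎

For $p\ge1$, the function $d^p$ on $\{0,\dots,n\}$ has the form in Lemma 1 with real coefficients $a_0=1$ and
$$a_j=(j+1)^p-2j^p+(j-1)^p\ge0\qquad(j\ge1).$$
If $p$ is an integer, these coefficients are integers of polynomial size. Together with (F1), this proves the following.

**Theorem 2.** *For every positive integer $p$, the problem $p$-DSG reduces in NC to bipartite perfect matching. In particular, it is in RNC, in NC/poly and in quasi-NC.*

The same lemma gives very accurate approximations for any rational $p\ge1$. Put $W=\lceil 2n^2/\varepsilon\rceil$ and replace each $a_j$ by a nonnegative integer within $1$ of $Wa_j$. Then $|\chi(d)/W-d^p|\le\varepsilon/2$ for all $d<n$. The optimal average of $d^p$ is at least $1$, so the output is a $(1-\varepsilon)$-approximation. This algorithm is in quasi-NC even for $\varepsilon=2^{-\operatorname{polylog}n}$. A hardness proof must therefore use much smaller differences in the objective.

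## 4 Unweighted Graphs That Evaluate Circuits

In this section $p$ is any finite real number, and
$$c=100\cdot4^{\lceil|p-1|\rceil}.$$
All degrees in our graphs will be close to a large integer $M$. For an integer polynomial $U(z)=\sum_j u_jz^j$, define its *value at $M$* by
$$\langle U\rangle=\langle U\rangle_M=\sum_j u_j\,\varphi(M+j).$$
We call $U$ *balanced* if $U(1)=0$. Its *size* is the maximum of its degree and the absolute values of its coefficients.

Let $\kappa_-$ and $\kappa_+$ be the minimum and maximum of $\varphi'$ on $[M/2,2M]$. Their ratio is $\kappa_+/\kappa_-=4^{|p-1|}$.

### 4.1 Storing a Weight in a Degree Sequence

Let $L\ge2$ and $M\ge cL^4$ be integers. Suppose we are given at most $L$ balanced polynomials, each of size at most $L$. We build one graph, called a *block*, for each of them.

Choose $D\in\{L,L+1\}$ so that $b=M+D+1$ is even. The block for $U=\sum_j u_jz^j$ has $b$ nodes, divided into two equal halves. In each half, assign the *target* $M+j$ to exactly $L+u_j$ nodes, for $j=1,\dots,D$. This uses at most $4L^2$ nodes of the half. The remaining nodes have target $M$.

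We start with the complete graph on the block and delete edges until every degree equals its target. Give a node of target $M+j$ exactly $D-j$ stubs. In each half, number the stubs $0,\dots,\sigma-1$ so that the stubs of each node are consecutive. There are more than $D$ nodes of target $M$ in a half, so $\sigma\ge D(D+1)$.

Sort the numbers $0,\dots,\sigma-1$ first by residue modulo $D$ and then by magnitude. Let $\tau(i)\in\{0,\dots,\sigma-1\}$ be the position of $i$ in this order. For each $i$, delete the edge between the owner of left stub $i$ and the owner of right stub $\tau(i)$.

No edge is deleted twice. Two stubs of the same left node have different residues modulo $D$, and their quotients differ by at most one. Their positions therefore differ by at least $\lfloor\sigma/D\rfloor-1\ge D$, so the corresponding right stubs have different owners. Hence a node of target $M+j$ ends with degree $b-1-(D-j)=M+j$.

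The graph $G$ is the disjoint union of the blocks together with at most $L$ further edges, called *links*. A link joins nodes of target $M$ in different blocks, and no node meets more than two links. Each block has more than $2L$ nodes of target $M$, so unused endpoints are always available.

Define
$$\lambda=\varphi(M)+\frac{2L}{b}\sum_{j=1}^{D}\big(\varphi(M+j)-\varphi(M)\big),\qquad H(S)=\sum_{v\in S}\big(\varphi(d_v(S))-\lambda\big).$$
For nonempty $S$, the sign of $H(S)$ is the sign of $f(S)-\lambda$.

**Lemma 3.** *The block $B$ built for $U$ satisfies $H(B)=2\langle U\rangle$. Every set $S$ with $H(S)\ge0$ is a union of blocks.*

*Proof.* From the degrees in $B$ and the definition of $\lambda$,
$$H(B)=2\sum_{j=1}^{D}u_j\big(\varphi(M+j)-\varphi(M)\big).$$
This equals $2\langle U\rangle$ because $U$ is balanced.

For the second claim, $\lambda\ge\varphi(M)$ gives
$$H(S)\le\sum_{v\in S}\big(\varphi(d_v(S))-\varphi(M)\big). \tag{3}$$
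Call a node *ordinary* if its degree in $G$ is exactly $M$. At most $8L^3+2L\le10L^3$ nodes are not ordinary, and their degrees are at most $M+2L$. The positive terms of (3) therefore sum to at most $20L^4\kappa_+$.

Suppose that $S$ contains some but not all nodes of a block $B$.

- If $|S\cap B|\le M/2$, then any node of $S\cap B$ has induced degree at most $M/2+1$. Its term in (3) is at most $-\kappa_-(M/2-1)$.
- If $|S\cap B|>M/2$, take $w\in B\setminus S$. It is adjacent to all but at most $D$ other nodes of $B$, so it has at least $M/2-D-10L^3$ ordinary neighbors in $S\cap B$. Each of these has induced degree at most $M-1$ and contributes at most $-\kappa_-$.

In both cases the negative terms sum to at most $-\kappa_-(M/2-12L^4)\le-38L^4\kappa_+$. Thus $H(S)<0$. ∎

### 4.2 Simulating the Gates

As in the reduction to maximum flow [17], each gate receives a weight that dominates the weights of all later gates. Here these weights have to be values of polynomials.

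A *ladder of length $k$ at $M$* is a sequence of balanced integer polynomials $C_0=z-1,\ C_1,\dots,C_k$ whose values $A_i=\langle C_i\rangle_M$ satisfy
$$0<A_i\le A_{i-1}/10\qquad(1\le i\le k).$$
The size of the ladder is the largest size of any $C_i$.

Since the objective is a ratio, we also need to know the optimal value in advance. We arrange this by giving every correctly evaluated gate the same score, whatever its inputs are.

**Lemma 4.** *Suppose we are given a circuit with $k$ gates and a ladder of length $k$ and size at most $h$ at some $M\ge c(14kh)^4$. In space $O(\log M)$, one can construct a graph on $O(kM)$ nodes that has a unique $p$-mean densest subgraph. Each gate has a designated node that belongs to this subgraph if and only if the gate evaluates to $1$.*

*Proof.* Use Section 4.1 with $L=14kh$. Each block $B$ has a weight polynomial $W_B$ and a list of other blocks that it *requires*, as in a maximum closure problem [25]. There are three kinds of blocks.

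- The *root* has weight $-\sum_{g=1}^kC_g$ and requires nothing.
- Each gate $g$ has two *literals*, $(g,0)$ and $(g,1)$. Each has weight $-C_g$ and requires the root.
- Each gate $g$ has one *row* for each of the at most four lines of its truth table. A row has weight $2C_g$. It requires the literals of the input gates that appear on that line, and the literal of $g$ for the resulting output.

There are at most $6k+1$ blocks and at most $14k$ requirements. If $B$ has $r_B$ requirements, build it from the polynomial $W_B-r_BC_0$, which is balanced and has size at most $L$. For each requirement, add a link between previously unused nodes of the two blocks. All steps use only counters of $O(\log M)$ bits.

Let $S$ be a union of blocks. A link with both ends in $S$ raises two degrees from $M$ to $M+1$, and so adds $2A_0$ to $H$. Call a requirement *violated* if the requiring block is in $S$ and the required block is not. By Lemma 3,
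$$\tfrac12H(S)=\sum_{B\subseteq S}\langle W_B\rangle-A_0\cdot\#\{\text{violated requirements}\}.$$
The positive weights sum to at most $8\sum_{g\ge1}A_g\le\frac89A_0$. Any violation therefore makes $H(S)$ negative.

Now suppose $S$ is nonempty and violates nothing. Then it contains the root. If it contains $\rho_g$ rows and $\ell_g$ literals of gate $g$, then
$$\tfrac12H(S)=\sum_{g=1}^kA_g\,(2\rho_g-\ell_g-1). \tag{4}$$
Let $S^*$ consist of the root and, for each gate, the row and the literal used in the true evaluation of the circuit. This set violates nothing, and $H(S^*)=0$.

Suppose $S\ne S^*$, and let $g$ be the first gate at which they differ. Earlier gates contribute zero to (4). Only their true literals are present, so the only row of $g$ that $S$ can contain is the true one.

- If this row is absent, the coefficient of $A_g$ in (4) is at most $-1$.
- If it is present, so is the true literal of $g$. As $S$ differs from $S^*$ at $g$, the other literal is present too, and the coefficient is $-1$.

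Each later coefficient is at most $7$. Hence $\frac12H(S)\le-A_g+\frac79A_g<0$.

Sets that are not unions of blocks have $H<0$ by Lemma 3. So $f(S^*)=\lambda$, and $f(S)<\lambda$ for every other nonempty set $S$. Any node of the block $(g,1)$ serves as the designated node for $g$. ∎

## 5 Ladders for Non-Integer $p$

For a positive integer $p$, every value $\langle U\rangle$ is a multiple of $1/p$, so a ladder at $M$ has length $O(\log M)$. We now fix a non-integer $p>1$ and show that much longer ladders exist.

### 5.1 An Explicit Construction

Multiplying a polynomial by $z^a-1$ corresponds to taking a finite difference of $\varphi$ with step $a$. Finite differences are a known source of very small sums of radicals [26]. The obvious choice $(z-1)^k$ is of no use here, because its coefficients are exponentially large.

Erdős and Szekeres [13] asked how small a product of $k$ factors $z^a-1$ can be on the unit circle. Belov and Konyagin [6] obtained the bound $\exp(O(\log^4k))$, using a connection with nonnegative cosine sums that goes back to Atkinson [2] and Odlyzko [24]. The first two steps below are a variant of that result. We prove them because we need a whole chain of products, with a description short enough to be found in small space.

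**Lemma 5.** *For every $k\ge2$, one can compute in space $\operatorname{polylog}k$ an integer $h=2^{O(\log^4k)}$ and polynomials $C_0,\dots,C_k$ of size at most $h$ that form a ladder at every $M\ge ch^4$. The computation depends on $p$ only through $\lceil p\rceil$.*

*Proof.* Let $K=2^m$ be the least power of two greater than $k$.

*Step 1: a nonnegative sine sum.* We claim that there are $R=O(m^3)$ integers $N_1,\dots,N_R\in\{0,\dots,K-1\}$ such that
$$\sin\big((j+\tfrac12)x\big)+\sum_{r=1}^R\sin\big((N_r+\tfrac12)x\big)\ge0\qquad(1\le j\le k,\ \ 0\le x\le\pi). \tag{5}$$
For $x\le\pi/K$, every term is nonnegative.

To handle larger $x$, draw the $N_r$ independently as follows. Choose $i$ uniformly from $\{0,\dots,m\}$, and then choose $N_r$ uniformly from $\{0,\dots,2^i-1\}$. Conditioned on $i$, the mean of $\sin((N_r+\frac12)x)$ is
$$\frac{\sin^2(2^ix/2)}{2^i\sin(x/2)}\ge0.$$
For each $x\in[\pi/K,\pi]$, some $i$ has $2^ix\in[\pi/2,\pi]$, and for that $i$ the conditional mean is at least $1/\pi$. The unconditional mean is therefore at least $\mu=1/(\pi(m+1))$.

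Let $Y(x)=\frac1R\sum_r\sin((N_r+\frac12)x)$. Hoeffding's inequality gives $\Pr[Y(x)<\mu/2]\le e^{-R\mu^2/8}$. Cover $[\pi/K,\pi]$ by a grid of spacing at most $\mu/(4K)$ with $O(Km)$ points. If $R$ is a large enough constant multiple of $m^3$, then some outcome has $Y\ge\mu/2$ at every grid point. Since $Y$ is $K$-Lipschitz, this outcome has $RY\ge R\mu/4\ge1$ on the whole interval. This proves (5).

*Step 2: small coefficients.* For $1\le j\le k$, put
$$P_j(z)=\prod_{a=1}^{j}(z^a-1)\ \prod_{r=1}^R\prod_{a=1}^{N_r}(z^a-1).$$
Fix $j$, and let $a_1,\dots,a_q$ be the exponents of the factors, so that $1\le q<(R+1)K$. Let $T(x)=\sum_i\cos(a_ix)$. The identity
$$\sum_{a=1}^N\cos(ax)=\frac{\sin((N+\frac12)x)}{2\sin(x/2)}-\frac12$$
and (5) show that $T(x)\ge-(R+1)/2$ on $(0,\pi]$. By symmetry, periodicity and continuity, this holds for all real $x$.

For $0<\rho<1$, we have
$$|1-\rho e^{\mathrm i\theta}|^2\ge\rho\,|1-e^{\mathrm i\theta}|^2\qquad\text{and}\qquad\ln|1-\rho e^{\mathrm i\theta}|=-\sum_{l\ge1}\frac{\rho^l\cos(l\theta)}{l}.$$
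It follows that
$$\ln|P_j(e^{\mathrm ix})|\le\frac q2\ln\frac1\rho-\sum_{l\ge1}\frac{\rho^l}{l}T(lx)\le\frac q2\ln\frac1\rho+\frac{R+1}2\ln\frac1{1-\rho}.$$
Taking $\rho=q/(q+1)$ bounds $|P_j|$ on the unit circle by
$$h_0=2\big((R+1)K\big)^{R+1}=2^{O(m^4)}.$$
Every coefficient of $P_j$ is then at most $h_0$ in absolute value. Its degree is at most $(R+1)K^2\le h_0$.

A list $N_1,\dots,N_R$ has only $O(m^4)$ bits. Given the list, the coefficients of the $P_j$ can be computed by a balanced tree of multiplications. This is an NC computation on an input of length polynomial in $k$, so it takes space $\operatorname{polylog}k$. We may therefore try all lists and keep the first one for which every $P_j$ has size at most $h_0$.

*Step 3: the values.* Set $h=2h_0$, $C_0=z-1$, and $C_j=\pm(z-1)P_j$ for $j\ge1$. For any product $C=\prod_{i=1}^q(z^{a_i}-1)$ with $q\ge1$,
$$\langle C\rangle=\int_0^{a_1}\!\!\cdots\!\int_0^{a_q}\varphi^{(q)}(M+t_1+\dots+t_q)\,dt_q\cdots dt_1, \tag{6}$$
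where
$$\varphi^{(q)}(x)=(p-1)(p-2)\cdots(p-q+1)\,x^{p-q}.$$
Since $p$ is not an integer, the integrand never vanishes. Its sign is $(-1)^{\max(0,\,q-\lceil p\rceil)}$. We use this to choose the sign of $C_j$ so that $\langle C_j\rangle>0$.

For $q\le h$, $x\ge M$ and $0\le t\le h$,
$$\frac{|\varphi^{(q+1)}(x+t)|}{|\varphi^{(q)}(x)|}=\frac{|p-q|}{x}\Big(1+\frac tx\Big)^{p-q-1}\le\frac{2^p(p+h)}M.$$
By (6), one further factor $z^a-1$ with $a\le h$ multiplies $|\langle C\rangle|$ by at most $2^ph(p+h)/M$. This is less than $1/10$, since $M\ge25\cdot4^ph^4$ and $p+1\le2^p$. Up to sign, each $C_j$ is obtained from $C_{j-1}$ by adding at least one such factor. The sequence is therefore a ladder. ∎

### 5.2 Ladders of Polynomial Size

By the pigeonhole principle, many small polynomials have nearly equal values. The difficulty is that their values might be exactly equal, since we do not know which linear relations hold among the numbers $d^p$ for an arbitrary real $p$. We avoid this question by letting $M$ vary.

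**Lemma 6.** *For all sufficiently large $k$ and every integer $M_0\ge4k^3$, there is a ladder of length $k$ and size at most $k^3$ at some integer $M\in[M_0,M_0+k^3]$.*

*Proof.* Put $\ell=k^3$. Let $\mathcal P$ be the set of the $2^\ell$ polynomials $(z-1)Q$, where $Q$ has degree less than $\ell$ and coefficients in $\{0,1\}$. Let $C=\sum_jc_jz^j$ be a difference of two distinct members of $\mathcal P$. It is balanced, has degree at most $\ell$, and has $|c_j|\le2$. By (F3), it vanishes at $1$ to some order $q=O(\sqrt\ell)$.

We first bound the number of integers $M\ge4\ell$ with $\langle C\rangle_M=0$. Define
$$g(w)=\sum_jc_j(1+jw)^p=\sum_{i\ge0}\binom pi\Big(\sum_jc_j\,j^i\Big)w^i,$$
so that $\langle C\rangle_M=M^pg(1/M)/p$. On the disc $|w|\le1/(2\ell)$, the function $g$ is analytic and bounded by $2^{p+1}(\ell+1)$.

The integers $\sum_jc_jj^i$ vanish for $i<q$, and the one with $i=q$ does not. Let $\delta>0$ be the distance from $p$ to the nearest integer. At most two factors of $p(p-1)\cdots(p-q+1)$ have absolute value below $1$, so $\big|\binom pq\big|\ge\delta^2/q!$. Hence $g(w)/w^q$ is analytic on the disc and has absolute value at least $\delta^2/q!$ at the origin. By Jensen's formula, it has at most
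$$\log_2\frac{2^{p+1}(\ell+1)(2\ell)^q\,q!}{\delta^2}=O(\sqrt\ell\log\ell)$$
zeros with $|w|\le1/(4\ell)$.

Choose an integer $Z=O(\sqrt\ell\log\ell)$ that exceeds this bound for every $C$. For large $k$ we have $Z\le k^3$. The map
$$P\mapsto\big(\langle P\rangle_{M_0},\dots,\langle P\rangle_{M_0+Z-1}\big)$$
is injective on $\mathcal P$. For one of these $Z$ choices of $M$, the set $X=\{\langle P\rangle_M:P\in\mathcal P\}$ must therefore have at least $2^{\ell/Z}$ elements. Fix this $M$.

We have $X\subseteq[0,\ell\kappa_+]$ and $A_0\ge\kappa_-$. So $O(\ell)$ intervals of length $A_0/10$ cover $X$. Let $X_1$ be the largest intersection of $X$ with one of them. Given $X_i$, divide $[\min X_i,\max X_i]$ into ten equal intervals, and let $X_{i+1}$ be the largest intersection of $X_i$ with one of these. Since $\ell/Z=\Omega(k^{3/2}/\log k)$, for large $k$ we get
$$|X_k|\ge\frac{2^{\ell/Z}}{O(\ell)\,10^{k}}\ge2.$$
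The numbers $A_i=\max X_i-\min X_i$, for $1\le i\le k$, are thus positive and satisfy $A_i\le A_{i-1}/10$. Each is the value of a difference $C_i$ of two members of $\mathcal P$. ∎

### 5.3 Consequences for Exact Algorithms

We apply Lemma 4 twice. The first time we use Lemma 5 with $M=c(14kh)^4$. The second time we use Lemma 6 with $M_0=c(14k^4)^4$, and take $M$ and the ladder as advice. Small circuits can be padded with constant gates. This proves our main result.

**Theorem 7.** *Fix a non-integer $p>1$. Every circuit with $k$ gates can be transformed into a simple unweighted graph whose unique $p$-mean densest subgraph contains a designated node if and only if the circuit outputs $1$. This can be done in either of two ways.*

1. *The graph has $2^{O(\log^4k)}$ nodes, is computed in space $\operatorname{polylog}k$, and depends on $p$ only through $\lceil p\rceil$.*
2. *The graph has $k^{O(1)}$ nodes and is computed in logarithmic space, given advice of polynomial length that depends only on $p$ and $k$.*

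The second reduction applies to nonuniform circuits, which may have polynomially many digits of each $d^p$ built in. The hardness therefore does not come from the cost of evaluating these powers.

Ladders also show, with no complexity assumption, that the rounding in Section 3 cannot be made exact. Say that an integer-valued function $\chi$ *represents $p$ on $n$ nodes* if, in every $n$-node graph, the average of $\chi(d_v(S))$ has the same maximizers as $M_p$. For a positive integer $p$, the polynomially bounded function $d^p$ does this.

**Corollary 8.** *For every non-integer $p>1$ there is an $\eta>0$ such that, for infinitely many $n$, every $\chi$ that represents $p$ on $n$ nodes has $\max_{d<n}|\chi(d)|\ge2^{n^\eta}$.*

*Proof.* Take the ladder and the integer $M$ from the second reduction, and let $L=14k^4$. Let $U$ be $C_k$ or one of the polynomials $C_{i-1}-9C_i$, so that $\langle U\rangle>0$. Build one block for $U$ and one for the zero polynomial, with no links. All of these graphs have the same order $n=2b=k^{O(1)}$.

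By Lemma 3, the block for $U$ is the unique optimum. So $\chi$ must strictly prefer it to the other block, which means that $\sum_ju_j\chi(M+j)>0$. Let $A_i'$ be the value of $C_i$ with $\chi$ in place of $\varphi$. We have shown that $A'_k\ge1$ and $A'_{i-1}>9A'_i$ for every $i$. Hence $\chi(M+1)-\chi(M)=A'_0\ge9^k$. ∎

## 6 The Full Range of Exponents

It remains to consider finite $p<1$. Chekuri and Torres [12] proved NP-hardness on unweighted graphs for $p\in(-\frac18,0)\cup(0,\frac14)$, and expected it to extend further. For completeness, we note that Lemma 3 gives a short proof for the whole range.

**Lemma 9.** *For every finite $p<1$, the problem $p$-DSG is NP-hard under logspace reductions.*

*Proof.* Put $A=\langle z-1\rangle$ and $\gamma=-\langle(z-1)^2\rangle$. Since $\varphi$ is increasing and strictly concave, $0<\gamma<A$.

We reduce from deciding whether a graph $\Gamma$ on $\nu$ vertices, none of them isolated, has an independent set of size $t\le\nu$. Take $L=4\nu^2$ and $M=cL^4$. Build a root block from $t(z-1)^2$. For each vertex $i$ of $\Gamma$, build a block $B_i$ from
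$$-(z-1)^2-2\deg_\Gamma(i)\,(z-1).$$
For each edge $ij$, choose two unused root nodes. Link each of them to an unused node of $B_i$ and to an unused node of $B_j$.

A nonempty union of blocks that omits the root has $H<0$, because $\gamma<A$. Now let $S$ consist of the root and the blocks $B_i$ for $i\in I$. A node with one link inside $S$ gains $A$, and a node with two gains $2A-\gamma$. If $I$ spans $e(I)$ edges of $\Gamma$, then
$$H(S)=2\gamma\,\big(|I|-e(I)-t\big).$$
The maximum of $|I|-e(I)$ is the independence number of $\Gamma$.

If this number is at least $t$, then every optimal set has $H\ge0$. By Lemma 3, it consists of the root and the blocks of some $I$ with $|I|-e(I)\ge t$. Otherwise no set of that form exists. The answer can therefore be read from any optimal set. ∎

**Theorem 10.** *Let $\mathcal C$ be either quasi-NC or NC/poly, and assume that $\mathrm P\not\subseteq\mathcal C$. For $p\in[-\infty,\infty]$, the problem $p$-DSG is in $\mathcal C$ if and only if $p\in\{1,2,3,\dots\}\cup\{\infty\}$.*

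*Proof.* Theorem 2 covers the positive integers, and $V$ is optimal when $p=\infty$.

Suppose $p$-DSG is in $\mathcal C$ for some other $p$. If $p=-\infty$ or $p$ is finite and less than $1$, then (F2) or Lemma 9 gives $\mathrm P\subseteq\mathcal C$. If $p>1$, use the first reduction of Theorem 7 for quasi-NC and the second for NC/poly. In the first case, space that is polylogarithmic in $2^{O(\log^4k)}$ is also polylogarithmic in $k$. In both cases circuit evaluation lies in $\mathcal C$, so again $\mathrm P\subseteq\mathcal C$. ∎

## 7 Related Work

The closest work on the complexity of $p$-DSG is the paper that introduced it [27] and that of Chekuri and Torres [12]. Besides their NP-hardness results, Chekuri and Torres give $1/2$-approximations for $p<1$ and a near-linear-time version of the generalized peeling algorithm for $p>1$. Fan, Li and Peng [14] also study faster peeling. Iterative methods for supermodular density [11, 19] converge to the optimum for every $p\ge1$. We know of no earlier hardness result for any $p>1$, or any complexity separation between integer and non-integer exponents for this problem. Lanciano et al. [22] survey many other variants.

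Parallel algorithms for the standard densest subgraph problem have mostly aimed at approximation [3, 4, 23]. Anderson and Mayr [1] showed that the minimum-degree objective is P-hard even to approximate within a factor better than two. The hardness in Theorem 7 is of a different kind, since for rational $p$ it disappears once a relative error of $2^{-\operatorname{polylog}n}$ is allowed. It is closer to the gap between maximum flow with unary capacities [20] and with binary capacities [17].

Small nonzero sums of radicals have been studied as an obstacle to exact numerical comparison [9, 26]. Balaji and Datta [5] showed that sums of square roots of unary integers can be compared by nonuniform circuits of polynomial size. Our reductions use such sums as weights. This requires a long chain of them, with known signs and separated magnitudes.

## 8 Conclusion and Discussion

Supermodularity treats all exponents $p\ge1$ alike, but their parallel complexity differs. At the integers, the $p$-mean densest subgraph problem is no harder than bipartite matching. At every other exponent above $1$, the degrees of an unweighted graph can encode enough scales to simulate any circuit.

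We have not proved P-hardness under ordinary logspace reductions for non-integer $p>1$. By Lemma 4, it would suffice to construct ladders of polynomial size in logarithmic space. A second question concerns accuracy. For rational $p$, a relative error of $2^{-\operatorname{polylog}n}$ is achievable in parallel, while our polynomial-size instances depend on differences of at most $2^{-n^{\eta}}$ for a small constant $\eta$. The tradeoff between depth and accuracy in the intermediate range remains to be determined.

## References

[1] R. Anderson and E. W. Mayr. A P-complete problem and approximations to it. Technical report, Stanford University, 1984.

[2] F. V. Atkinson. On a problem of Erdős and Szekeres. *Canadian Mathematical Bulletin*, 1961.

[3] B. Bahmani, A. Goel and K. Munagala. Efficient primal-dual graph algorithms for MapReduce. *WAW*, 2014.

[4] B. Bahmani, R. Kumar and S. Vassilvitskii. Densest subgraph in streaming and MapReduce. *PVLDB*, 2012.

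[5] N. Balaji and S. Datta. USSR is in P/poly. *SOSA*, 2024.

[6] A. S. Belov and S. V. Konyagin. An estimate of the free term of a non-negative trigonometric polynomial with integer coefficients. *Izvestiya: Mathematics*, 1996.

[7] A. Borodin. On relating time and space to size and depth. *SIAM Journal on Computing*, 1977.

[8] P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on $[0,1]$. *Proceedings of the London Mathematical Society*, 1999.

[9] C. Burnikel, R. Fleischer, K. Mehlhorn and S. Schirra. A strong and easily computable separation bound for arithmetic expressions involving radicals. *Algorithmica*, 2000.

[10] A. K. Chandra, L. Stockmeyer and U. Vishkin. Constant depth reducibility. *SIAM Journal on Computing*, 1984.

[11] C. Chekuri, K. Quanrud and M. R. Torres. Densest subgraph: supermodularity, iterative peeling, and flow. *SODA*, 2022.

[12] C. Chekuri and M. R. Torres. On the generalized mean densest subgraph problem: complexity and algorithms. arXiv:2306.02172, 2023.

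[13] P. Erdős and G. Szekeres. On the product $\prod_{k=1}^n(1-z^{a_k})$. *Publications de l'Institut Mathématique*, 1959.

[14] C. Fan, P. Li and H. Peng. Faster algorithms for generalized mean densest subgraph problem. arXiv:2310.11377, 2023.

[15] S. Fenner, R. Gurjar and T. Thierauf. Bipartite perfect matching is in quasi-NC. *STOC*, 2016.

[16] A. V. Goldberg. Finding a maximum density subgraph. Technical report, University of California, Berkeley, 1984.

[17] L. M. Goldschlager, R. A. Shaw and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 1982.

[18] R. Greenlaw, H. J. Hoover and W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.

[19] E. Harb, Y. Yassin and C. Chekuri. Corporate needs you to find the difference: revisiting submodular and supermodular ratio optimization problems. arXiv:2505.17443, 2025.

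[20] R. M. Karp, E. Upfal and A. Wigderson. Constructing a perfect matching is in random NC. *Combinatorica*, 1986.

[21] P. Kohli, L. Ladický and P. H. S. Torr. Robust higher order potentials for enforcing label consistency. *International Journal of Computer Vision*, 2009.

[22] T. Lanciano, A. Miyauchi, A. Fazzone and F. Bonchi. A survey on the densest subgraph problem and its variants. arXiv:2303.14467, 2023.

[23] S. Mitrović, T. Pan and W.-H. Sheu. Fixed-threshold peeling in sublinear MPC: round-approximation tradeoffs and applications. arXiv:2608.10135, 2026.

[24] A. M. Odlyzko. Minima of cosine sums and maxima of polynomials on the unit circle. *Journal of the London Mathematical Society*, 1982.

[25] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 1976.

[26] J. Qian and C. A. Wang. How much precision is needed to compare two sums of square roots of integers? *Information Processing Letters*, 2006.

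[27] N. Veldt, A. R. Benson and J. Kleinberg. The generalized mean densest subgraph problem. *KDD*, 2021. arXiv:2106.00909.
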